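# Local privacy and the lifetime of entanglement in noisy quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of a quantum device is often proposed as a free source of differential privacy. We determine how much of the noise in a deep circuit can be credited to each individual qubit. We consider circuits of unital gates, hence without resets, with depolarising noise of rate $p\le 1/2$, on a connected $n$-vertex graph $G$ of polynomial growth. The answer is a combinatorial parameter, the *effective depth* $h=h_G(L)$. Every circuit of depth $L$ is exactly a post-processing of independent single-qubit randomisers of bias $O((1-p)^h)$, and some circuit requires bias at least $(1-p)^h$. The same parameter locates the sudden death of entanglement: as $p\to0$ and $n\to\infty$, the threshold for all outputs to be fully separable is $ph=\frac12\log 3$.

On a line, $h=\frac12\log_2L+O(1)$ for $L\le n$, and the longest lifetime of entanglement over all lengths is $2^{(\log 3+o(1))/p}$ layers. On square and higher-dimensional lattices, $h=L/n+O(1)$. There the local privacy parameter stays at $\log(1/p)+O(1)$ up to depth $n$, and for small $p$ the output can be Bell nonlocal at depth $\Omega(n/p)$.

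## 1 Introduction

Differential privacy [1] protects the individuals in a dataset by randomising what is computed from it. In the *central* model, only the final output is constrained. In the more demanding *local* model [2], each record is randomised on its own, and everything else is post-processing.

Quantum devices supply randomness whether or not it is wanted, and several works have turned it into privacy guarantees [3, 4]. Angrisani, Doosti and Kashefi [6], extending the neighbouring relationship of Aaronson and Rothblum [5], brought locality into this analysis. Their guarantee for a layer of single-qubit noise depends on the number of qubits on which two inputs differ, and not on the size of the device. The quantum local model is studied in [4, 7], and its relation to entanglement breaking in [8].

Much is also known about noise in deep circuits without resets. The output is close to maximally mixed after $O(p^{-1}\log n)$ layers [9]. On lattices it can be sampled classically beyond a depth independent of $n$, as conjectured in [10] and proved in [11]. Shallow noisy circuits on a line have fast parallel simulations [12]. The entanglement between two halves of the device is $O(\log n)$ on a line and $O(\sqrt n\log n)$ on a square lattice [13].

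These results approximate the output or bound its entanglement. They do not say when a circuit becomes a mechanism of the local model with a strong guarantee, or when its output becomes unentangled. For thermal states the second question was answered by Bakshi, Liu, Moitra and Tang [14]: above a constant temperature, Gibbs states on any bounded-degree graph are fully separable. We answer both questions for noisy circuits on graphs of polynomial growth. Unlike the thermal case, the existence of a size-independent threshold depends on the geometry.

### 1.1 Motivation: does noise accumulate on each qubit?

An idle qubit exposed to $L$ layers of noise keeps a fraction $(1-p)^L$ of its Bloch vector. One might hope that a circuit of depth $L$ gives every qubit similar protection.

However, a circuit can avoid noise. It can collect the parity of many input bits in one qubit, after which the parity is exposed once per layer instead of once per bit. What matters is the cost of collecting it. On a line, every doubling of the distance costs the same amount per bit, so the cost per bit grows logarithmically. In the plane these costs form a convergent series.

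Our main theorem shows that this classical strategy is optimal up to a constant factor in the bias. No choice of unital quantum gates, entangled inputs or final measurement avoids more noise.

### 1.2 Overview of main results

All results concern unital gates, depolarising noise of rate $0<p\le1/2$, and connected graphs of polynomial growth. Constants may depend on the growth exponent.

- **An exact factorisation.** Once $(1-p)^h$ is below a constant, a layer of single-qubit depolarising noise that retains a fraction $O((1-p)^h)$ can be extracted from either end of any circuit. What remains is a measure-and-prepare channel (Theorem 4.1).
- **Optimal local privacy.** The worst-case local privacy parameter satisfies $\tanh(\varepsilon/2)=\Theta((1-p)^h)$, uniformly in $n$, $L$ and $p$ (Theorem 5.1).
- **A sharp threshold for entanglement.** For weak noise and many qubits, the threshold for all outputs to be fully separable is $(1-p)^h=1/\sqrt3$ (Theorem 6.1).
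- **A dichotomy between one and two dimensions.** On a line, entanglement disappears exactly at a depth independent of $n$. On a square lattice with small $p$, Bell nonlocality can survive for $\Omega(n/p)$ layers. The output can also be almost perfectly distinguishable from every fully separable state for $\Omega(p^{-1}\log n)$ layers (Corollaries 6.4 and 6.5).

| Graph | $h_G(L)$, up to $O(1)$ | Local privacy | Lifetime of entanglement |
|---|---|---|---|
| Long line | $\frac12\log_2L$ | $\tanh\frac\varepsilon2=\Theta\big((1-p)^{\frac12\log_2L}\big)$ | $2^{(\log3+o(1))/p}$ |
| Long strip of fixed width $w$ | $\frac1{2w}\log_2L$ | $\tanh\frac\varepsilon2=\Theta\big((1-p)^{\frac1{2w}\log_2L}\big)$ | $2^{(\log3+o(1))w/p}$ |
| Cube of dimension $D\ge2$ | $L/n$ | $\varepsilon=\log\frac1p+O(1)$ for $L\le n$ | $(\frac12\log3+o(1))\,n/p$ |

*Table 1. "Long" means of length at least $L$. In the last column, $p\to0$ and $n\to\infty$.*

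We do not treat non-unital noise, which can be used to cool ancillas [23]. We make no claim about the efficiency of the post-processing, or that our constant for Bell nonlocality is sharp.

### 1.3 Organisation of the paper

Section 2 fixes the model and Section 3 introduces the effective depth. Section 4 proves the factorisation. Sections 5 and 6 apply it to privacy and to entanglement, with matching constructions. Appendix A states the published inequalities that we use, and Appendix B computes the effective depth of lattices.

## 2 Background

### 2.1 Notation

Logarithms are natural unless a base is shown. On $m$ qubits, $\mathrm{tr}=2^{-m}\mathrm{Tr}$ is the normalised trace, $\|X\|_r=(\mathrm{tr}|X|^r)^{1/r}$, and $\|X\|$ is the operator norm. The Pauli strings are an orthonormal basis of the real space of Hermitian operators, with inner product $\mathrm{tr}(XY)$. The support of a string $P$ is the set of its non-identity positions, and $|P|$ is the size of the support. We write $Z^A=\prod_{i\in A}Z_i$.

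An operator is *fully separable* if it is a sum of tensor products of positive semidefinite single-qubit operators. For Hermitian $X$, define the norm
$$\|X\|_{\rm sep}=\min\{s\ge0:\ s\mathbb 1+X\text{ and }s\mathbb 1-X\text{ are fully separable}\}.$$

The qubits are the $n$ vertices of a connected graph $G$, and $B(I,r)$ is the set of vertices within distance $r$ of $I$. We assume that $G$ has *growth exponent* $d$, meaning that $|B(x,r)|\le(r+1)^d$ for all vertices $x$ and integers $r\ge0$. Degrees are then at most $2^d-1$. Every connected subgraph of $\mathbb Z^D$ qualifies with $d=2D$.

### 2.2 Noisy circuits

For $\lambda>0$, define $\mathcal D_\lambda(P)=\lambda^{|P|}P$. For $\lambda\le1$ this is independent depolarising noise on every qubit. Throughout, $0<p\le1/2$ and $q=1-p$.

A *layer* is a tensor product of unital channels, called gates, over a partition of the qubits into vertices and edges of $G$. A *noisy circuit of depth $L$* is a channel
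$$\mathcal C=\mathcal D_q\,\mathcal U_L\,\mathcal D_q\cdots\mathcal U_1\,\mathcal D_q,$$
where the $\mathcal U_i$ are layers. Its adjoint $\mathcal C^*$ is again a noisy circuit.

Our upper bounds also cover the noise $p\mathbb 1/2+(1-p)\mathcal M(\cdot)$ of [6] when $\mathcal M$ is a unital channel, because $\mathcal M$ can be absorbed into a gate. Our constructions use only unitary gates.

A gate fixes the identity and maps traceless operators to traceless operators. Hence a layer maps a string $P$ to a combination of strings whose supports meet exactly the same gates as the support of $P$.

### 2.3 Local differential privacy

A channel $\mathcal R$ with a one-qubit input is an *$\varepsilon$-randomiser* if $\mathcal R(\rho)\le e^\varepsilon\mathcal R(\sigma)$ for all states $\rho,\sigma$. We call $\tanh(\varepsilon/2)$ its *bias*. For $\lambda<1$, the outputs of $\mathcal D_\lambda$ on one qubit have eigenvalues between $(1-\lambda)/2$ and $(1+\lambda)/2$, so it is a randomiser of bias $\lambda$.

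**Definition 2.1 (Local privacy of a device).** An $n$-qubit channel is *$\varepsilon$-locally private* if it is a convex combination of channels $\Psi\circ(\mathcal R_1\otimes\dots\otimes\mathcal R_n)$, where the $\mathcal R_i$ are $\varepsilon$-randomisers and $\Psi$ is any channel. Let $\varepsilon_G(p,L)$ be the infimum of the $\varepsilon$ for which all noisy circuits of depth $L$ on $G$ are $\varepsilon$-locally private.

This is a property of the input-output map. It says that the output could have been produced by someone who saw only independently randomised records.

## 3 Effective depth

**Definition 3.1 (Effective depth).** Place a token on each vertex of a set $A_0$. In one step, choose disjoint oriented edges and move every token on a tail to the corresponding head. Tokens on the same vertex merge into one. The resulting sequence of occupied sets $A_0,\dots,A_L$ is a *schedule*, and its *cost* is $\sum_{t=0}^L|A_t|$. Let $W_L(S)$ be the least cost of a schedule with $A_0=S$. The *effective depth* is
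$$h_G(L)=\min_{S\ne\emptyset}\frac{W_L(S)}{|S|}.$$

Clearly $1\le h_G(L)\le L+1$, and $W_L$ is monotone under inclusion. The starting vertices whose tokens end up merged together form a *class*. The cost of a schedule is the sum of the costs of its classes.

**Proposition 3.2 (Lattices).** *Let $L\ge1$. For the $w\times N$ rectangle with $w\le N$ and $n=wN$,*
$$h_G(L)=\frac Ln+\frac{\log_2\min\{N,L\}}{2w}+O(1),$$
*with an absolute implied constant. For the cube $[N]^D$ with $D\ge2$, we have $h_G(L)=L/n+O_D(1)$.*

The proof is in Appendix B. For general graphs we need two elementary lemmas.

**Lemma 3.3.** *For integers $0\le T\le L$ and $1\le m\le n$,*
$$h_G(T)\le h_G(L)\le\frac{L+1}{T+1}\,h_G(T),\qquad h_G(L)\le m+\frac{L+1}m .$$

*Proof.* A schedule can be truncated, or extended by standing still. Since $|A_t|$ is non-increasing, this gives the first claim. For the second, start on a subtree with $m$ vertices, and in each step merge a leaf into its neighbour. The cost is at most $m^2+L+1$. ∎

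**Lemma 3.4 (Cells).** *For every integer $1\le s\le n$, the vertices can be partitioned into connected cells of sizes between $s$ and $2^ds$. If $\overline S$ is the union of the cells that meet $S$, then*
$$W_T(S)\ge\big(h_G(T)-2^ds\big)\,|\overline S|.$$

*Proof.* Delete edges from a spanning tree for as long as both resulting pieces have at least $s$ vertices. In a final piece, orient each edge away from a side with fewer than $s$ vertices. There is a sink, and every branch at the sink has fewer than $s$ vertices. So the piece has at most $2^ds$ vertices.

Now start with tokens on $\overline S$. Within each cell, merge them leaf by leaf onto one vertex of $S$. This takes at most $2^ds$ steps. Then follow an optimal schedule for $S$, and truncate to length $T$. This gives $h_G(T)|\overline S|\le2^ds|\overline S|+W_T(S)$. ∎

## 4 Extracting local noise from a circuit

**Theorem 4.1 (Factorisation).** *For every $d$ there is a constant $C_*$ with the following property. Let $\mathcal C$ be a noisy circuit of depth $L$, with $p\le1/2$, on a connected graph of growth exponent $d$. Put*
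$$h=h_G(L),\qquad\mu=\min\{n,\lfloor\sqrt h\rfloor\},\qquad\zeta=\frac{\log(2\mu)}\mu,\qquad\lambda=\sqrt3\,e^{C_*\zeta}q^h .$$
*If $\lambda\le1$, then*
$$\mathcal C=\mathcal D_\lambda\circ\Phi=\Psi\circ\mathcal D_\lambda .$$
*Here $\Phi$ is a measurement followed by the preparation of a product state. The channel $\Psi$ is a measurement with product effects followed by the preparation of a state.*

Note that $\zeta\le\log2$ always, and that $\zeta\to0$ when $n,h\to\infty$.

We must show that $\mathcal C$ remains a channel of the stated form after we undo noise at its output. We first treat regions of bounded size and then combine the regions by induction.

### 4.1 Choice of parameters

The letters $C$ and $C_1$ denote constants that depend only on $d$, and $C$ may change from line to line. We choose $C_*$ last. Put
$$\gamma=\log(1/q)\le\log 2,\qquad R=1/\lambda\ge1,\qquad v=\min\{n,(4L+1)^d\}.$$
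Every ball of radius $4L$ has at most $v$ vertices. The hypothesis $\lambda\le1$ gives $\gamma h\ge C_*\zeta$. For large $C_*$ this forces $h\ge4^{d+2}$, since otherwise $\gamma h$ is bounded above and $\zeta$ is bounded below.

Take $m=\min\{n,\lfloor\sqrt{L+1}\rfloor\}\ge\mu$ in Lemma 3.3. Then $h/(L+1)\le2/m$ and $\log(2v)\le C\log(2m)$. Since $\log(2m)/m$ is non-increasing on the positive integers, there is $C_1\ge1$ with
$$\frac{h\log(2v)}{L+1}\le C_1\zeta. \tag{1}$$

Let $t$ be the least integer with $q^t\le1/(1000v^2)$. Then $\gamma t\le\log(2000v^2)\le11\log(2v)$, so $\gamma ht/(L+1)\le11C_1\zeta$. If $C_*\ge44C_1$, it follows that $t\le(L+1)/4$. Set $T=L-2t$ and $h'=h_G(T)$. By Lemma 3.3,
$$T+1\ge\frac{L+1}2,\qquad \frac h2\le h'\le h,\qquad\gamma(h-h')\le22C_1\zeta. \tag{2}$$

Fix cells as in Lemma 3.4 with $s=\mu$. We have $2^d\mu/h'\le2^{d+1}/\sqrt h\le\min\{1/2,C\zeta\}$. Hence, for every $S$,
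$$|S|\le\frac{W_T(S)}{h'},\qquad|\overline S|\le(1+C\zeta)\frac{W_T(S)}{h'}. \tag{3}$$

Finally, put
$$\nu=\frac{4C_1\zeta}h,\qquad K=\max_x\sum_ye^{-\nu\,\mathrm{dist}(x,y)/4}.$$
We claim that
$$v\,e^{-\nu(T+1)/2}\le1,\qquad\frac{\log(2K)}\mu\le C\zeta. \tag{4}$$
The first inequality follows from (1) and (2). For the second, polynomial growth gives $K\le\min\{n,C(1+1/\nu)^{d+1}\}$. If $\mu=n$, then $K\le\mu$. Otherwise $h\le4\mu^2$, and so $1/\nu\le\mu h\le4\mu^3$.

### 4.2 From Pauli strings to schedules

Orthogonality of Pauli strings is a standard tool for noisy circuits, see for instance [19]. We use it to bound a whole circuit by its single cheapest schedule, with no sum over paths.

**Lemma 4.2 (Cheapest schedule).** *Let $\mathcal E$ be a noisy circuit of depth $T$ on a set $F$ of qubits of $G$. For a non-negative function $\phi$ on the subsets of $F$, let $M_\phi(P)=\phi(\mathrm{supp}\,P)P$. Then, for Hermitian $Y$,*
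$$\|M_\phi\,\mathcal E(Y)\|_2\le\|Y\|_2\,\max_{S\subseteq F}\phi(S)\,q^{W_T(S)}.$$

*Proof.* Write $S\sim_iS'$ if the two sets meet the same gates of the $i$-th layer from the end, which we call $\mathcal V_i$. Define
$$\phi_0(S)=q^{|S|}\phi(S),\qquad\phi_i(S')=q^{|S'|}\max_{S\sim_iS'}\phi_{i-1}(S).$$
The equivalence classes of $\sim_i$ give mutually orthogonal subspaces of operators. The layer $\mathcal V_i$ preserves each subspace, and it contracts the 2-norm by Fact A.1. Therefore $\|M_{\phi_{i-1}}\mathcal V_i\mathcal D_q(X)\|_2\le\|M_{\phi_i}(X)\|_2$ for every Hermitian $X$. Iterating,
$$\|M_\phi\,\mathcal E(Y)\|_2\le\|Y\|_2\max_{S_0\sim_1S_1\sim_2\cdots\sim_TS_T}\phi(S_0)\,q^{\sum_i|S_i|}.$$

Every such chain contains a schedule that starts at $S_0$. At step $i$, a token stays where it is if its vertex lies in $S_i$. Otherwise it moves to the other qubit of its gate, which must lie in $S_i$. Thus $\sum_i|S_i|\ge W_T(S_0)$. ∎

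**Lemma 4.3 (Counting supports).** *If $|F|\le kv$, then*
$$\sum_{S\subseteq F}(2K)^{-|S|}e^{-\nu W_T(S)}\le e^k .$$

*Proof.* Take an optimal schedule for $S$ and one of its classes, of cost $W$. We have $W\ge T+1$. The tokens of this class visit a connected set of at most $W$ vertices. Traversing a spanning tree of this set orders the class as $y_1,\dots,y_j$ with $\sum_i\mathrm{dist}(y_i,y_{i+1})\le2W$. Hence
$$(2K)^{-j}e^{-\nu W}\le(2K)^{-j}e^{-\nu(T+1)/2}\prod_{i<j}e^{-\nu\,\mathrm{dist}(y_i,y_{i+1})/4}=:\omega(y_1,\dots,y_j).$$
By (4), the sum of $\omega$ over all non-empty sequences in $F$ is at most
$$|F|\,e^{-\nu(T+1)/2}\sum_{j\ge1}(2K)^{-j}K^{j-1}\le k.$$
The set $S$ is determined by its collection of sequences. So the sum in the statement is at most $\prod_y(1+\omega(y))\le e^k$. ∎

**Lemma 4.4 (The last $T$ layers).** *Let $\mathcal E$ be a noisy circuit of depth $T$ on a set $F$ of at most $kv$ qubits of $G$. If $C_*$ is large enough, then for all Hermitian $Y$,*
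$$\|\mathcal D_R\,\mathcal E(Y)\|_{\rm sep}\le e^k\|Y\|_2 .$$

*Proof.* Assume $\|Y\|_2=1$. Write $\mathcal D_R\mathcal E(Y)=\sum_UX_U$, where $U$ ranges over unions of cells and $X_U$ collects the strings whose support $S$ has $\overline S=U$. By Lemma 4.2 and Fact A.3, each non-zero term has a set $S\subseteq F$ with $\overline S=U$ and
$$\|X_U\|_{\rm sep}\le3^{|U|/2}R^{|S|}q^{W},\qquad W=W_T(S).$$
This also holds for $U=\emptyset$, where $X_U=\mathrm{tr}(Y)\mathbb 1$.

Let $c\le|U|/\mu$ be the number of cells in $U$. By (3) and (4),
$$\log\Big[(2K)^ce^{\nu W}\,3^{|U|/2}R^{|S|}q^W\Big]\le\frac W{h'}\Big[\big(\tfrac12\log3+C\zeta\big)(1+C\zeta)+\nu h'+\log R-\gamma h'\Big].$$
Now $\log R=\gamma h-\frac12\log3-C_*\zeta$ and $\nu h'\le4C_1\zeta$. With (2), the bracket on the right is at most $(C-C_*)\zeta$, which is non-positive for large $C_*$.

Let $S_U\subseteq S$ contain one vertex from each cell of $U$. By monotonicity of $W_T$,
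$$\|X_U\|_{\rm sep}\le(2K)^{-|S_U|}e^{-\nu W_T(S_U)}.$$
The sets $S_U$ are distinct, so Lemma 4.3 completes the proof. ∎

### 4.3 A single cluster

Put $\Phi=\mathcal D_R\,\mathcal C$. Take an input copy and an output copy of the qubits. Let $\mathcal K$ be the convex cone generated by the operators $a\otimes b$, with $a\ge0$ on the input and $b$ fully separable on the output. We write $X\succeq Y$ when $X-Y\in\mathcal K$.

**Lemma 4.5.** *Let $I$ consist of $k\ge1$ vertices at mutual distances greater than $2L$, and let $I\subseteq A\subseteq B(I,2L)$. Then*
$$J_{I,A}:=\sum_{P:\ I\subseteq\mathrm{supp}\,P\subseteq A}P\otimes\Phi(P)\ \succeq\ -(4ev)^{-k}\,\mathbb 1,$$
*and $J_{I,A}$ acts only on the two copies of $F=B(I,3L)$.*

*Proof.* The strings in the sum never reach a gate that is not contained in $F$. We may therefore replace those gates by identities and work on $F$, where $|F|\le kv$.

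Let $\Pi$ be the orthogonal projection onto the strings in the sum. If $E_i$ completely depolarises qubit $i$, then $\Pi=\prod_{i\in I}(\mathrm{id}-E_i)\prod_{i\in F\setminus A}E_i$. So $\Pi$ increases the operator norm by a factor of at most $2^k$.

Split $\mathcal C=\mathcal E\,\mathcal C_2\,\mathcal C_1$, where each of $\mathcal C_1$ and $\mathcal C_2$ consists of $t$ factors $\mathcal U_i\mathcal D_q$, and $\mathcal E$ has depth $T$. A string evolved from the range of $\Pi$ is at all times non-trivial on each of the disjoint balls $B(i,L)$, $i\in I$. Let $\Pi_{\ge k}$ project onto the strings with $|P|\ge k$. Then
$$\mathcal C\,\Pi=\mathcal E\,\mathcal M\,\mathcal C_1\Pi,\qquad\mathcal M=(\mathcal U_{2t}\mathcal D_q\Pi_{\ge k})\cdots(\mathcal U_{t+1}\mathcal D_q\Pi_{\ge k}).$$

Take a singular value decomposition $\mathcal M(X)=\sum_js_j\,\mathrm{tr}(x_jX)\,y_j$, with $x_j,y_j$ Hermitian and of 2-norm one. Hölder's inequality for Schatten norms, applied to the $t$ factors of $\mathcal M$, gives
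$$\sum_js_j\le\sum_{r\ge k}\binom{|F|}r(3q^t)^r\le(3vq^t)^k\Big(1+\frac1v\Big)^{|F|}\le(3evq^t)^k .$$
The middle step uses $3vq^t\le1$.

It follows that $J_{I,A}=\sum_js_j\,a_j\otimes b_j$, where $a_j=\Pi\,\mathcal C_1^*(x_j)$ and $b_j=\mathcal D_R\mathcal E(y_j)$. By (A.1), $\|a_j\|\le2^k2^{|F|q^{2t}}\le4^k=:\alpha$. By Lemma 4.4, $\|b_j\|_{\rm sep}\le e^k=:\beta$. Hence
$$\alpha\beta\mathbb 1+a_j\otimes b_j=\tfrac12(\alpha+a_j)\otimes(\beta+b_j)+\tfrac12(\alpha-a_j)\otimes(\beta-b_j)\in\mathcal K .$$
Summing gives $J_{I,A}\succeq-(12e^2vq^t)^k\mathbb 1$. Since $48e^3<1000$, we have $12e^2vq^t\le1/(4ev)$. ∎

### 4.4 Combining the clusters

Decompositions of noisy circuits along light cones, and cluster expansions for them, appear in [10, 11]. We use Dobrushin's inductive method [18] in the order $\succeq$, which is close in spirit to the site-by-site argument of [14].

*Proof of Theorem 4.1.* For a set of vertices $\Lambda$, put $J_\Lambda=\sum_{\mathrm{supp}\,P\subseteq\Lambda}P\otimes\Phi(P)$. We prove by induction on $|\Lambda|$ that
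$$J_\Lambda\succeq\Big(1-\frac1{2v}\Big)J_{\Lambda\setminus x}\qquad\text{for all }x\in\Lambda. \tag{5}$$
Since $J_\emptyset=\mathbb 1$, this also gives $J_\Lambda\succeq0$.

The difference $J_\Lambda-J_{\Lambda\setminus x}$ collects the strings that are non-trivial at $x$. We classify them by an exploration that starts from $I=\{x\}$ and $Q=\emptyset$. While some vertex of $\Lambda\setminus Q$ has distance from $I$ in $(2L,4L]$, take the first such vertex in a fixed order. Add it to $I$ if $P$ is non-trivial there, and to $Q$ otherwise.

At the end, set
$$A=(\Lambda\cap B(I,2L))\setminus Q,\qquad\Lambda'=\Lambda\setminus B(I,4L).$$
The sets $A$, $Q$ and $\Lambda'$ partition $\Lambda$. The strings that produce a given run are exactly the products $P'P''$ with $I\subseteq\mathrm{supp}\,P'\subseteq A$ and $\mathrm{supp}\,P''\subseteq\Lambda'$. The light cone of $P'$ lies inside $B(I,3L)$ and that of $P''$ lies outside it, so $\Phi(P'P'')=\Phi(P')\Phi(P'')$. Therefore
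$$J_\Lambda-J_{\Lambda\setminus x}=\sum_{\rm runs}J_{I,A}\,J_{\Lambda'} .$$

Consider a run with $|I|=k$. The two factors act on disjoint sets of qubits, and $J_{\Lambda'}\succeq0$ by induction. The product of two elements of $\mathcal K$ with disjoint supports is in $\mathcal K$, because partial traces and tensor products preserve the form of its generators. Lemma 4.5 thus gives
$$J_{I,A}J_{\Lambda'}\succeq-(4ev)^{-k}J_{\Lambda'}.$$
The set $\Lambda'$ is obtained from $\Lambda\setminus x$ by removing at most $kv$ vertices, and $(1-\frac1{2v})^v\ge\frac12$. So the induction hypothesis gives $J_{\Lambda'}\preceq2^kJ_{\Lambda\setminus x}$.

Such a run asks at most $kv$ questions, and it is determined by the positions of its $k-1$ positive answers. The number of these runs is therefore at most $\binom{kv}{k-1}\le v^{k-1}k^k/k!\le(ev)^{k-1}$. Altogether,
$$J_\Lambda-J_{\Lambda\setminus x}\succeq-\sum_{k\ge1}(ev)^{k-1}(2ev)^{-k}J_{\Lambda\setminus x}=-\frac1{ev}J_{\Lambda\setminus x},$$
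which proves (5).

Taking $\Lambda$ to be all the vertices, we get $\sum_PP\otimes\Phi(P)=\sum_ja_j\otimes\sigma_j$, with $a_j\ge0$ and $\sigma_j$ product states. Equivalently, $\Phi(X)=\sum_j\mathrm{tr}(a_jX)\sigma_j$. Since $\Phi$ preserves the trace, the operators $2^{-n}a_j$ form a POVM. This is the first factorisation.

For the second, apply the first to $\mathcal C^*$ and take adjoints. The map $\mathcal D_R\,\mathcal C^*$ is unital, so its adjoint $\Psi$ preserves the trace. ∎

## 5 Optimal local privacy

**Theorem 5.1.** *For every connected graph of growth exponent $d$, every $0<p\le1/2$ and every $L$,*
$$(1-p)^{h_G(L)}\ \le\ \tanh\frac{\varepsilon_G(p,L)}2\ \le\ C_d\,(1-p)^{h_G(L)},$$
*where $C_d$ depends only on $d$.*

*Proof.* Take $C_d=\sqrt3\cdot2^{C_*}$. If $\lambda<1$, the upper bound is the second factorisation of Theorem 4.1. Otherwise it is trivial.

For the lower bound, take a schedule of cost $h|A_0|$. Implement a move from $x$ to $y$ by a SWAP if $y$ is empty. If $y$ is occupied, use a CNOT from $x$ to $y$, which maps $Z_xZ_y$ to $Z_y$. The resulting noisy circuit satisfies
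$$\mathcal C(Z^{A_0})=q^{h|A_0|}Z^{A_L},\qquad\mathcal C^*(Z^{A_L})=q^{h|A_0|}Z^{A_0}. \tag{6}$$

Let $\sigma_0,\sigma_1$ be the outputs of an $\varepsilon$-randomiser on the two basis states. Then $\pm(\sigma_0-\sigma_1)\le\tanh(\varepsilon/2)(\sigma_0+\sigma_1)$, so $\mathrm{Tr}|\mathcal R(Z)|\le2\tanh(\varepsilon/2)$. The trace norm is multiplicative under tensor products and contracts under channels. Every $\varepsilon$-locally private $\mathcal C$ therefore has $\|\mathcal C(Z^{A_0})\|_1\le\tanh(\varepsilon/2)^{|A_0|}$. Comparing with (6) gives $q^h\le\tanh(\varepsilon/2)$. ∎

When $\lambda<1/3$, the randomisers can be taken to have classical outputs. Each qubit is measured in a random Pauli basis, and the outcome is flipped with probability $(1-3\lambda)/2$. Preparing the reported eigenstate implements $\mathcal D_\lambda$. The circuit is then exactly a post-processing of randomised responses, even on entangled inputs.

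**Corollary 5.2.** *Let $1\le L\le n$ and $p\le1/2$. On a line,*
$$\tanh\frac{\varepsilon_G(p,L)}2=\Theta\Big(L^{-\frac12\log_2\frac1{1-p}}\Big)$$
*with absolute constants. On a cube of dimension $D\ge2$, we have $\varepsilon_G(p,L)=\log(1/p)+O_D(1)$.*

*Proof.* Combine Theorem 5.1 with Proposition 3.2. On a cube the bias is at least $q^{O_D(1)}\ge1-O_D(p)$. It is at most $q$ because of the first layer of noise. ∎

## 6 The lifetime of entanglement

We now show that the constant $\sqrt3$ in Theorem 4.1 is the right one for separability.

**Theorem 6.1 (Sharp threshold).** *For every $d$ and $\kappa\in(0,1)$ there are $p_0>0$, $n_0$ and $L_0$ with the following property. Let $G$ be connected, with growth exponent $d$ and $n\ge n_0$ vertices. Let $p\le p_0$, $L\ge L_0$ and $h=h_G(L)$.*

1. *If $q^h\le(1-\kappa)/\sqrt3$, every noisy circuit of depth $L$ maps every state to a fully separable state.*
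2. *If $q^h\ge(1+\kappa)/\sqrt3$, some noisy circuit of depth $L$ maps $|0^n\rangle$ to a state that is not fully separable.*
3. *If $q^h\ge(1+\kappa)\sqrt3/2$, some such output has no local hidden variable model for single-qubit projective measurements.*

We first construct witnesses. Let $\boldsymbol\sigma=(\sigma_1,\sigma_2,\sigma_3)$ denote the Pauli matrices. A *test* on $m\ge1$ qubits is an operator
$$O=\sum_{\alpha\in\{1,2,3\}^m}g_\alpha\,\sigma_{\alpha_1}\otimes\dots\otimes\sigma_{\alpha_m}$$
whose real multilinear form satisfies $|g(u_1,\dots,u_m)|\le1$ for all unit vectors $u_i\in\mathbb R^3$. A test is traceless, has norm at most $3^m$, and has expectation at most one in every fully separable state. Tensor products of tests are tests.

The next lemma is a random tensor argument of the kind used in [16, 22].

**Lemma 6.2.** *There is $c>0$ such that, for every $m\ge1$, some test $O_m$ and some traceless Hermitian unitary $H_m$ on $m$ qubits satisfy*
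$$\mathrm{tr}(O_mH_m)\ge\frac{c\,3^{m/2}}{\sqrt{m\log(2m)}}.$$

*Proof.* Let the $g_\alpha$ be independent uniform signs. Then $\mathrm{tr}\,O^2=3^m$ and $\mathbb E\,\mathrm{tr}\,O^4\le3\cdot9^m$. With probability at least $1/2$ we have $\mathrm{tr}\,O^4\le6\cdot9^m$. In that case Hölder's inequality gives $\|O\|_1\ge\|O\|_2^3/\|O\|_4^2\ge\sqrt{3^m/6}$.

For fixed unit vectors, Hoeffding's inequality gives $\Pr[|g(u_1,\dots,u_m)|>s]\le2e^{-s^2/2}$. The sphere has a $1/(2m)$-net with at most $(5m)^3$ points. The supremum of $|g|$ is at most twice its maximum over tuples of net points. By a union bound, this supremum is $O(\sqrt{m\log(2m)})$ with probability greater than $1/2$. Fix signs for which both events hold.

Let $H_m$ be $+1$ on the eigenvectors belonging to the upper half of the spectrum of $O$, and $-1$ on the others. If $z$ is a median eigenvalue, then $\mathrm{tr}(OH_m)=\|O-z\|_1$. Since $|z|=|\mathrm{tr}(O-z)|\le\|O-z\|_1$, this is at least $\|O\|_1/2$. Dividing $O$ by the supremum of $|g|$ gives $O_m$. ∎

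Our circuit stores a weak polarisation and spreads it along a reversed schedule. It then converts the polarisation into entanglement, as happens in computation with one weakly polarised qubit [20].

**Lemma 6.3.** *For every $d$ and $\xi>0$ there are $p_0>0$, $n_0$ and $L_0$ such that the following holds whenever $p\le p_0$, $n\ge n_0$ and $L\ge L_0$. Some noisy circuit $\mathcal C$ of depth $L$ on $G$, and some test $O$ on $M\ge1$ qubits, satisfy*
$$\mathrm{Tr}\big[O\,\mathcal C(|0^n\rangle\langle0^n|)\big]\ge\big(\sqrt3\,e^{-\xi}q^{h}\big)^M,\qquad h=h_G(L).$$

*Proof.* Choose $n_0$ such that $\mathrm{tr}(O_mH_m)\ge(\sqrt3e^{-\xi/2})^m$ for all $m\ge n_0$. Partition $G$ into cells of sizes between $n_0$ and $2^dn_0$.

Let $A$ be a non-empty subset of a cell of size $m$. The operators $Z^A$ and $H_m$ have the same spectrum, and the cell is connected. So some unitary circuit within the cell maps $Z^A$ to $H_m$. There are finitely many shapes of cell and choices of $A$, so all these circuits can be padded to a common depth $L_0\ge1$. By continuity, for $p\le p_0$ their noisy versions map $Z^A$ to an operator $X$ with $\mathrm{tr}(O_mX)\ge(\sqrt3e^{-\xi})^m$.

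Take a schedule that attains $h_G(L-L_0)\le h$, with initial set $A_0$ and final set $A'$. Run the adjoint circuit in (6). It maps $Z^{A'}$ to $Z^{A_0}$ times a factor of at least $q^{h|A_0|}$. Then run the circuits above in all cells that meet $A_0$.

Let $O$ be the tensor product of the tests of these cells, so that $M=|\overline{A_0}|\ge|A_0|$. On the input $2^{-n}(\mathbb 1+Z^{A'})$, the expectation of $O$ is at least $q^{hM}(\sqrt3e^{-\xi})^M$. This input is a mixture of basis states, so some basis state does at least as well. The bit flips that prepare it from $|0^n\rangle$ commute with the noise and can be absorbed into the first layer. ∎

*Proof of Theorem 6.1.* In the first case, $h\ge\log3/(2\log(1/q))$. For small $p_0$ and large $n_0$, the parameter $\mu$ is therefore large enough that $e^{C_*\zeta}(1-\kappa)\le1$. Theorem 4.1 applies, and $\mathcal D_\lambda$ preserves full separability.

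For the other cases, use Lemma 6.3 with $e^\xi<1+\kappa$, and call the output $\rho$. In the second case $\mathrm{Tr}[O\rho]>1$, so $\rho$ is not fully separable.

In the third case $\mathrm{Tr}[O\rho]>(3/2)^M$. We average over all measurement directions, an idea due to Żukowski [21]. A local hidden variable model provides functions $f_i(u,\omega)\in[-1,1]$ such that, on the qubits of the test,
$$\mathrm{Tr}\Big[\rho\bigotimes_iu_i\cdot\boldsymbol\sigma\Big]=\mathbb E_\omega\prod_if_i(u_i,\omega).$$
For the uniform probability measure on the sphere, $\sigma_\alpha=3\int u_\alpha\,(u\cdot\boldsymbol\sigma)\,du$. Hence $\mathrm{Tr}[O\rho]=\mathbb E_\omega\,g(x_1,\dots,x_M)$, where $x_i=3\int f_i(u,\omega)\,u\,du$. For any unit vector $e$ we have $|x_i\cdot e|\le3\int|u\cdot e|\,du=3/2$. Thus $\mathrm{Tr}[O\rho]\le(3/2)^M$, a contradiction. ∎

### 6.1 One dimension versus two

Let $L_{\rm ent}(G,p)$ be the largest depth at which some noisy circuit on $G$ has an output that is not fully separable, or zero if there is no such depth.

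**Corollary 6.4 (Lifetimes).**

1. *For every line and every $0<p\le1/2$, we have $L_{\rm ent}\le2^{C/p}$ with an absolute constant $C$.*
2. *For fixed $w\ge1$, the supremum of $L_{\rm ent}$ over all $w\times N$ rectangles with $N\ge w$ is $2^{(\log3+o(1))w/p}$ as $p\to0$.*
3. *For cubes of fixed dimension $D\ge2$, we have $L_{\rm ent}=(\frac12\log3+o(1))\,n/p$ as $p\to0$ and $n\to\infty$. Bell nonlocal outputs exist at depth $(\frac12\log\frac43-o(1))\,n/p$.*

*Proof.* Since $L/N\ge\frac12\log_2(L/N)$, Proposition 3.2 gives $h\ge\frac1{2w}\log_2L-O(1)$ for all $N\ge w$. Equality holds up to $O(1)$ when $N\ge L$. The first claim now follows from Theorem 4.1.

The other claims follow from Theorem 6.1, Proposition 3.2 and $\log(1/q)=(1+o(1))p$. In the second claim, rectangles with fewer than $n_0$ vertices do not affect the supremum. They have $h\ge L/n_0$, so Theorem 4.1 bounds their lifetime by $O(n_0/p)$. ∎

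At depth proportional to $n/p$, the output is exponentially close to maximally mixed. The dichotomy is nevertheless visible in trace distance.

**Corollary 6.5 (Distance from separable states).** *There are constants $p_0,c>0$ and $L_0,n_1$ with the following property. Consider a square lattice with $n\ge n_1$ qubits, and let $p\le p_0$ and $L_0\le L\le c\,p^{-1}\log n$. Some noisy circuit of depth $L$ maps $|0^n\rangle$ to a state at trace distance at least $1-2e^{-\sqrt n}$ from every fully separable state.*

*Proof.* Use Lemma 6.3 with $\xi=0.1$. Choose a perfect square $m$ between $\max\{n_0,10pL\}$ and four times this number. A square tile with $m$ qubits has $h\le1/(10p)+O(1)$, so $q^h\ge e^{-0.2}$ for small $p_0$. The lemma gives a circuit on the tile and a test with expectation at least $\sqrt3e^{-0.3}>1.28$.

Run this circuit on at least $n/(4m)$ disjoint tiles. Measure the test on each tile and compare the average with $1.14$. The outcomes are bounded by $3^m$ in absolute value. They are independent in our state, and also in every product state, where their means are at most one.

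By Hoeffding's inequality, the comparison errs in either case with probability at most $\exp(-\Omega(n/(m9^m)))$. This is at most $e^{-\sqrt n}$ for small $c$ and large $n_1$. The bound extends to mixtures of product states by linearity. ∎

By [9], the order $p^{-1}\log n$ cannot be improved. For fixed small $p$ and growing $n$, two-dimensional outputs can thus remain far from separable long after the constant depth at which they become classically samplable [11].

## A Preliminaries

In this appendix $X$ is a Hermitian operator on $m$ qubits.

**Fact A.1 ([24]).** *Every unital channel $\mathcal U$ satisfies $\|\mathcal U(X)\|_r\le\|X\|_r$ for all $r\ge1$.*

**Fact A.2 (Hypercontractivity, [17]).** *If $1<r\le r'<\infty$ and $0<q\le\sqrt{(r-1)/(r'-1)}$, then $\|\mathcal D_q(X)\|_{r'}\le\|X\|_r$.*

Let $\mathcal A$ be a composition of unital channels and $t$ copies of $\mathcal D_q$. The two facts show that $\mathcal A$ is a contraction from the 2-norm to the $r$-norm with $r=1+q^{-2t}$. Since $\|Y\|\le2^{m/r}\|Y\|_r$ for every $Y$,
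$$\|\mathcal A(X)\|\le2^{mq^{2t}}\|X\|_2 . \tag{A.1}$$

**Fact A.3 (Separable ball, [15]).** *Every Hermitian operator of trace one within unnormalised Frobenius distance $6^{-m/2}$ of $2^{-m}\mathbb 1$ is fully separable. Equivalently, every traceless $X$ satisfies $\|X\|_{\rm sep}\le3^{m/2}\|X\|_2$.*

## B The effective depth of lattices

*Proof of Proposition 3.2.* If the merges of a schedule occur at steps $t_1,t_2,\dots$, then $|A_t|=|A_L|+\#\{i:t_i>t\}$. So the cost is
$$(L+1)|A_L|+\sum_it_i. \tag{B.1}$$
Consider first a rectangle with $N$ columns of $w$ vertices each, and put $M=\min\{N,L\}$.

*Lower bound.* Two tokens that merge at step $t$ are adjacent at time $t-1$. The starting vertices that they represent therefore lie in at most $2t$ columns. If there are $r$ such vertices, then $t\ge r/(2w)$.

The merges of a class of size $j$ form a binary tree. The sum of the numbers $r$ over these merges is the total depth of the leaves, which is at least $j\log_2j$. By (B.1), the cost of the class per starting vertex is at least
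$$\frac Lj+\frac{\log_2j}{2w}.$$
If $j\ge M/2$, this is at least $L/n+\log_2M/(2w)-1/2$. If $j<M/2$, the same bound follows from
$$\frac Lj-\frac Ln\ge\frac M{2j}\ge\frac12\log_2\frac Mj .$$
The cost per starting vertex of a whole schedule is an average over its classes, so it obeys the same bound.

*Upper bound.* We show that all $n$ tokens can be merged with $\sum_t(|A_t|-1)\le\frac N2\log_2N+O(n)$. Let the coordinates start at zero.

The first phase has one stage for each $i\ge0$ with $2^i<w$. At the start of stage $i$, the tokens occupy the points whose coordinates are both multiples of $2^i$. Those whose first coordinate is an odd multiple walk $2^i$ steps towards zero and merge. The same is then done for the second coordinate. The stage lasts $2^{i+1}$ steps and has at most $4n/4^i$ tokens, so the phase costs $O(n)$. It leaves $j=\lceil N/a\rceil$ tokens in one row, with spacing $a=2^{\lceil\log_2w\rceil}$. Note that $aj\le N+a\le3N$.

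The second phase is recursive. To gather $r$ consecutive tokens at their centre, rounded down, split them into groups of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$, and gather both groups in parallel. Then walk the two resulting tokens to the centre. One of them pauses for a step if both would enter it at once. This walk takes at most $a\lceil r/2\rceil/2+2$ steps, so the $r$ tokens are gathered within $ar/2+3a\lceil\log_2r\rceil$ steps.

Over the nodes of this balanced recursion, the sizes $r$ sum to at most $j\lceil\log_2j\rceil$, and their logarithms sum to $O(j)$. The merge times of the second phase therefore sum to at most
$$\frac{aj}2\lceil\log_2j\rceil+O(aj)\le\frac N2\log_2N+O(N).$$

Truncating or extending this schedule to length $L$ gives
$$h_G(L)\le\frac{L+1}n+\frac{\log_2N}{2w}+O(1),$$
which is the claim when $L\ge N$. When $L<N$, apply this bound to a sub-rectangle with $\max\{w,L\}$ columns. It gives $h_G(L)\le\log_2L/(2w)+O(1)$.

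*Cubes.* Every graph has $h_G(L)\ge(L+1)/n$. A Hamiltonian path of $[N]^{D-1}$ gives a spanning $N\times N^{D-1}$ rectangle in $[N]^D$, and adding edges cannot increase the effective depth. The bound for rectangles then gives $h_G(L)\le L/n+O_D(1)$. ∎
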